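\documentclass[english,aps,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage{physics}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\Ot}{\widetilde O}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\Proof}{\noindent\textbf{Proof:} }
\newcommand{\done}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title{The quantum cost of stacking activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Amplitude encoding places a layer of $N$ neurons on about $\log N$ qubits, and an activation function can be applied to the amplitudes without measuring them. The cost of repeating this over several layers has remained unknown. At the usual scale of a neural network, neuron values and operator norms of the weights are of order one. Nesting the known circuits $L$ times then takes about $N^{L/2}$ calls to the circuit that prepares the input, so from the second layer on nothing is gained over tomography. Here we show that the true exponent is $1-2^{-L}$. For every Lipschitz activation function and every fixed depth $L$, a measurement-free algorithm prepares the output state with $\Ot(N^{1-2^{-L}})$ queries, and as many gates in the random-access model. For every Lipschitz activation function that is not affine, no smaller exponent is possible. The same exponent governs the estimation of a single output neuron for the hyperbolic tangent, the sigmoid and the swish function. For that task smoothness matters: one hidden layer has exponent $3/4$ with these functions, whereas with ReLU no exponent below $1$ can be achieved.
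\end{abstract}

\maketitle

\section{Introduction}

A feed-forward neural network alternates linear maps with a scalar non-linearity, the activation function, and owes its approximation power to the latter \cite{hornik}. A quantum computer handles the linear maps well, since a vector with $N$ entries fits in the amplitudes of about $\log N$ qubits. The activation function is harder. It has to be synthesized from repeated uses of the circuit that prepares the vector.

Early amplitude-encoded neurons obtained their non-linearity from a measurement \cite{tacchino}. Maronese, Destri and Prati \cite{mdp} replaced the measurement by a reversible circuit, which stores the powers of an inner product and combines them into a Taylor polynomial. Their purpose was to make perceptrons stackable, so that a multi-layer network could be evaluated in one quantum run. They analyzed the resources of one perceptron. The cost of the full network was not determined.

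That cost depends on the scale at which the activation acts. In a classical network the weights are initialized with size $N^{-1/2}$ \cite{glorot}. The weight matrices then have operator norm of order one, and a typical neuron receives a value of order one. Its amplitude is $\sqrt N$ times smaller, so the amplitudes must undergo the map $\psi_i\mapsto\sigma(\sqrt N\psi_i)/\sqrt N$. Rattew, Huang, Guo, Pira and Rebentrost \cite{rattew25} evaluate coherent residual networks of fixed depth at polylogarithmic cost, with the activation applied to the amplitudes $\psi_i$ themselves. This is a different regime: on a vector spread evenly over $N$ neurons, such an activation is affine to leading order.

Two approaches are available at the usual scale. The first transforms the amplitudes by a polynomial, as developed by Guo, Mitarai and Fujii \cite{guo} and by Rattew and Rebentrost \cite{rattew23}. Resolving amplitudes of size $N^{-1/2}$ takes degree about $\sqrt N$. Each layer calls the preceding one that many times, and $L$ layers cost about $N^{L/2}$ queries. The second approach reads the data out and continues from a classical description \cite{allcock,kerenidis}. Tomography recovers the input to constant relative error with $\Ot(N)$ queries \cite{tomography}. It therefore matches the coherent approach at two layers and beats it at three. The overhead of depth is regarded as a central obstacle to coherent inference \cite{review}. We know of no earlier sublinear bound for two or more general non-linear layers at this scale, nor of a lower bound whose exponent grows with the depth.

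In this work we determine the exponent at every depth. It is
\[
\tfrac12,\quad\tfrac34,\quad\tfrac78,\quad\dots,\quad1-2^{-L}
\]
for $1,2,3,\dots,L$ layers, and it is the same for all Lipschitz activation functions that are not affine. Coherent evaluation thus beats tomography by a power of $N$ at every fixed depth, and each further layer halves that power. The algorithm works for all inputs and weights obeying norm bounds. The lower bound holds even when the weights are known and all other operations are free.

Several ingredients come from elsewhere. The algorithm turns non-linear equations into linear conditions on coherent states, as in the Hilbert-space form of Carleman linearization \cite{kowalski}. It works with the square root of a frustration-free Hamiltonian \cite{somma} and follows a chain of overlapping states \cite{aharonov,wocjan}. Building a table first in order to shorten a later search goes back to quantum collision finding \cite{bht}. The lower bound hides information in distributions with matching moments, a device used for statistical queries \cite{dks} and for quantum queries \cite{kayal}. It purifies the oracle in the manner of Zhandry \cite{zhandry}, and within one layer it reproduces the multi-collision recurrence of Liu and Zhandry \cite{liu}. What is new, in both directions, is a way to pass through dense weight matrices from one non-linear layer to the next with no loss in the exponent.

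Section \ref{s:def} sets up the problem. Section \ref{s:rat} gives the algorithm for a family of rational activation functions, Section \ref{s:app} reduces general activation functions to that family, and Section \ref{s:out} extracts the output. The lower bound is proved in Section \ref{s:low}. Section \ref{s:dis} discusses analyticity and resources, and Section \ref{s:con} concludes.

\section{Definitions and general strategy}\label{s:def}

A network of width $N$ and depth $L$, with activation function $\sigma:\R\to\R$, maps $x\in\R^N$ to $v\in\R^N$ by
\begin{equation}
h^0=x,\qquad z^l=W_lh^{l-1}+b_l,\qquad h^l=\sigma(z^l)\quad(1\le l\le L),\qquad v=W_{L+1}h^L .
\end{equation}
The function $\sigma$ acts on each entry, and narrower layers are padded with zero weights. Norms are Euclidean for vectors and operator norms for matrices. The instance is \emph{$\Lambda$-bounded} if
\[
\|W_l\|\le\Lambda,\qquad\|b_l\|\le\Lambda\sqrt N,\qquad\|x\|\le\Lambda\sqrt N .
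\]
Layers made of the perceptrons of Ref.~\cite{mdp} satisfy these bounds, as do layers at the usual initialization with high probability.

A unitary \emph{encodes} a matrix $A$ with normalization $\alpha$ if $A/\alpha$ is its block between two designated sets of basis states. Vectors are treated as columns. The input is supplied by a unitary $U_x$ with
\begin{equation}\label{e:oracle}
\mel{i}{U_x}{0}=\frac{x_i}{\Lambda\sqrt N},\qquad i=1,\dots,N ,
\end{equation}
and an algorithm must work for every such unitary. Biases are supplied in the same way, and weights by encodings with normalization $\Lambda$. A \emph{query} is one use of any of these unitaries or of its inverse, possibly controlled. The \emph{cost} of a circuit counts queries, one- and two-qubit gates, and random-access gates, which swap a qubit with an addressed memory cell \cite{blps}. Classical precomputation that is independent of the input, weights and biases is not counted.

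We consider two tasks.
\begin{itemize}
\item[(S)] Under the promise $\|v\|\ge\sqrt N/\Lambda$, prepare a state within trace distance $\varepsilon$ of $\sum_iv_i\ket i/\|v\|$.
\item[(E)] Given $j$, estimate $h^L_j$ within $\varepsilon$, with probability at least $2/3$.
\end{itemize}
In (E), $L=1$ is a single perceptron and $L=2$ is a network with one hidden layer.

Unless stated otherwise, $\sigma,L,\Lambda,\varepsilon$ are fixed and $N$ is large. The notation $\Ot$ hides powers of $\log N$ and constants depending on the fixed data. A quantity is \emph{negligible} if it decays faster than every power of $N$.

We call $\sigma$ \emph{regular} if, for some $a>0$, it extends holomorphically to
\[
\Omega_a=\{z:\ |\mathrm{Im}\,z|<a(1+|\mathrm{Re}\,z|)\}
\]
and satisfies $|\sigma(z)|\le C(1+|z|)$ there. The hyperbolic tangent, the sigmoid and the swish function are regular. By Cauchy's estimate, regular functions are Lipschitz on $\R$.

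We use the following standard facts.
\begin{itemize}
\item[(F1)] Sums and products of encoded matrices can be encoded, with the sum and the product of the normalizations \cite{gslw}.
\item[(F2)] Let $A$ be encoded with normalization $\alpha$. Suppose that one singular value, with right singular vector $\psi$, is below $g/2$, and that all others are at least $g$. Then the selective phase $e^{i\phi\ketbra{\psi}}$ can be applied on the domain of $A$, to error $\eta$, with $O(\alpha g^{-1}\log\eta^{-1})$ uses of the encoding, its inverse and membership tests for the designated sets \cite{gslw}.
\item[(F3)] Let $\psi$ be a unit vector and $\Pi$ a projector with $\|\Pi\psi\|\ge c$. Then $O(c^{-1}\log\eta^{-1})$ selective phases on $\psi$ and $\Pi$ map $\psi$ to $\Pi\psi/\|\Pi\psi\|$, up to a global phase and error $\eta$ \cite{ylc}.
\end{itemize}

The algorithm keeps all layers in memory together. Layer $l$ is held as a coherent state of intensity about $\lambda_l^2$ per neuron. The joint state is the kernel of one linear operator, which takes $O(1)$ queries to encode and has normalization $\Ot(\sqrt N)$ at every fixed depth. For $l$ layers, the other singular values of this operator are at least about $\lambda_1\cdots\lambda_{l-1}$. Switching layer $l$ on takes about $\lambda_l\sqrt N$ steps. A high intensity is therefore expensive to reach, but it makes all later layers cheaper. Balancing the two effects gives the exponent $1-2^{-L}$.

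\section{Computation of rational networks}\label{s:rat}

A \emph{rational network} is given by $r^0=x$ and
\begin{equation}\label{e:rat}
\zeta^l=M_lr^{l-1}+d_l,\qquad r^l_i=\frac{\zeta^l_i}{1-q_{l,i}\zeta^l_i}\qquad(1\le l\le L),
\end{equation}
with complex coefficients and $\Ot(N)$ neurons per layer. We call it \emph{admissible} on the input $x$ if there is a known $\kappa=\Ot(1)$, $\kappa\ge1$, with two properties. First,
\begin{equation}\label{e:adm}
|q_{l,i}|\le\kappa,\qquad|1-q_{l,i}\zeta^l_i|\ge1/\kappa,\qquad\|r^l\|\le\kappa\sqrt N .
\end{equation}
Second, at cost $\Ot(1)$ one can compute $q_{l,i}$, encode $M_l$ with normalization $\kappa$, and encode $x$ and $d_l$ with normalization $\kappa\sqrt N$.

Let $\rho\ge1$ be a known upper bound on $\|r^L\|$. Put $\rho_L=\rho$, and $\rho_l=\kappa\sqrt N$ for $l<L$. Set $\lambda_L=1/\rho$, and let $\lambda_1,\dots,\lambda_{L-1}\in[N^{-1/2},1]$ be parameters to be chosen later.

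Attach to each neuron a bosonic mode with annihilation operator $a_{l,i}$. The target state is
\begin{equation}
\Phi=\bigotimes_{l,i}\Bigl(e^{-|\lambda_lr^l_i|^2/2}\sum_{m\ge0}\frac{(\lambda_lr^l_i)^m}{\sqrt{m!}}\ket m\Bigr),\qquad a_{l,i}\Phi=\lambda_lr^l_i\,\Phi .
\end{equation}
Like the register of Ref.~\cite{mdp}, each factor holds all powers of one number. Write $a_l=\sum_i\ket i\otimes a_{l,i}$ for the column of annihilation operators of layer $l$. Define
\begin{gather}
Z_1=M_1x+d_1,\qquad Z_l=\lambda_{l-1}^{-1}M_la_{l-1}+d_l\quad(l\ge2),\nonumber\\
K_{l,i}=a_{l,i}-(q_{l,i}a_{l,i}+\lambda_l)Z_{l,i}.\label{e:K}
\end{gather}
Let $K_l$ be the column with entries $K_{l,i}$, and let $K$ be the stack of $K_1,\dots,K_L$. We have $Z_{l,i}\Phi=\zeta^l_i\Phi$, so Eq.~\eqref{e:rat} gives $K\Phi=0$.

To work in finite dimension, let $\V$ be spanned by the states whose occupation numbers satisfy
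\begin{equation}\label{e:cut}
\sum_in_{l,i}\le m_l:=\lceil6\lambda_l^2\rho_l^2+\log^2N\rceil,\qquad|q_{l,i}|^2n_{l,i}\le\kappa^2\log^2N
\end{equation}
for all $l$ and $i$. The annihilation operators preserve $\V$, and $\|q_{l,i}a_{l,i}\|\le\kappa\log N$ on $\V$.

\begin{lemma}\label{l:gap}
The restriction of $K$ to $\V$ has one negligible singular value, with a singular vector at negligible distance from $\Phi$. All its other singular values are at least $\lambda_1\cdots\lambda_{L-1}/\Ot(1)$.
\end{lemma}

\Proof Let $E_l$ be the column with entries $E_{l,i}=a_{l,i}-\lambda_lr^l_i$. Then $Z_l-\zeta^l=\lambda_{l-1}^{-1}M_lE_{l-1}$ for $l\ge2$, and
\begin{equation}
K_{l,i}=(1-q_{l,i}\zeta^l_i)E_{l,i}-\lambda_{l-1}^{-1}(q_{l,i}a_{l,i}+\lambda_l)(M_lE_{l-1})_i .
\end{equation}
The last term is absent for $l=1$. Apply this identity to $\psi\in\V$ and solve for $E_{l,i}\psi$. Each vector $(M_lE_{l-1})_i\psi$ lies in $\V$. Taking the Euclidean norm over $i$ gives
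\[
\|E_l\psi\|\le\kappa\|K_l\psi\|+\kappa^2(\kappa\log N+1)\lambda_{l-1}^{-1}\|E_{l-1}\psi\| .
\]
By induction, $\|E_l\psi\|\le\Ot(1)\|K\psi\|/(\lambda_1\cdots\lambda_{l-1})$. The operator $\sum_lE_l^\dagger E_l$ is a displaced number operator, with kernel spanned by $\Phi$ and all other eigenvalues at least $1$. Hence every unit vector $\psi\in\V$ orthogonal to $\Phi$ satisfies
\[
\|K\psi\|\ge\lambda_1\cdots\lambda_{L-1}/\Ot(1).
\]
By the min-max principle, this bounds the second smallest singular value.

Let $\Pi_\V$ be the projector onto $\V$. In the state $\Phi$, the occupation numbers and their sums are Poisson variables. A Poisson variable of mean $\mu$ exceeds any $m\ge6\mu$ with probability at most $2^{-m}$. Also,
\[
|q_{l,i}r^l_i|=|(1-q_{l,i}\zeta^l_i)^{-1}-1|\le2\kappa .
\]
Thus each cutoff in Eq.~\eqref{e:cut} is at least six times the corresponding mean, and at least $\log^2N$. A union bound shows that $\|(1-\Pi_\V)\Phi\|$ is negligible.

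Since $K\Phi=0$ and the entries of $K$ preserve $\V$,
\[
K\Pi_\V\Phi=-\Pi_\V K(1-\Pi_\V)\Phi .
\]
The norm of $\Pi_\V K$ is polynomial in $N$, because its adjoint is quadratic in creation operators and acts on states with $\Ot(N)$ particles. So $\|K\Pi_\V\Phi\|$ is negligible. The second singular value is at least an inverse polynomial, and the remaining assertions follow.\done

\begin{lemma}\label{l:enc}
On $\V$, the column $a_l$ can be encoded with normalization $\sqrt{m_l}$, and $K$ with normalization $\Ot(\sqrt N)$. These encodings and the membership test for $\V$ have cost $\Ot(1)$ and negligible error.
\end{lemma}

\Proof Store the occupation numbers of each layer in $O(\log N)$-bit counters at the leaves of a binary tree, with partial sums at the inner nodes. Also store the number of leaves that violate the second condition in Eq.~\eqref{e:cut}. Membership in $\V$ is read off from these totals. A cyclic shift of one counter by $\pm1$, with the update of the stored totals, is reversible and costs $\Ot(1)$.

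A rotation at the root, followed by one rotation at each step down the tree, produces the flagged component $\sum_i\sqrt{n_{l,i}/m_l}\ket i$. Lowering counter $i$ then gives $a_l/\sqrt{m_l}$. Similarly, reading counter $i$, rotating an ancilla and lowering the counter encodes
\[
D_l=\sum_i\ketbra i\otimes q_{l,i}a_{l,i}
\]
with normalization $\kappa\log N$.

Because $\lambda_{l-1}\ge N^{-1/2}$, we have $\lambda_{l-1}^{-1}\sqrt{m_{l-1}}=\Ot(\sqrt N)$. By (F1), every $Z_l$ is therefore encoded with normalization $\Ot(\sqrt N)$. The same holds for $K_l=a_l-(D_l+\lambda_l)Z_l$ and for $K=\sum_l\ket l\otimes K_l$.\done

\begin{theorem}\label{t:rat}
Consider an admissible rational network of depth $L$ with $\|r^L\|\le\rho$, where $\rho\ge1$ is known. A measurement-free circuit of cost $\Ot(N^{1-2^{-L}})$ encodes $r^L$ with normalization $\Ot(\rho)$, up to a negligible error in the encoded block.
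\end{theorem}

\Proof We first build a unitary $G$ that maps the vacuum to $\Phi$, up to a phase and a negligible error. Suppose that layers $1,\dots,l-1$ have been prepared. Raise the parameter of layer $l$ from $0$ to $\lambda_l$ in $\lceil\lambda_l\rho_l\rceil$ equal steps. Coherent states with amplitude vectors $u$ and $u'$ have overlap of modulus $e^{-\|u-u'\|^2/2}$, so consecutive states have overlap at least $e^{-1/2}$.

The proofs of Lemmas \ref{l:gap} and \ref{l:enc} apply unchanged to the first $l$ layers, with the same cutoffs and with any value in $[0,\lambda_l]$ as the last parameter. By (F2), a selective phase on any of these states costs $\Ot(\sqrt N/(\lambda_1\cdots\lambda_{l-1}))$. By (F3), each step needs $\Ot(1)$ such phases. We take $\eta=2^{-\log^2N}$ in both facts. The total cost of $G$ is
\begin{equation}\label{e:cost}
\Ot\Bigl(\sum_{l=1}^{L-1}\frac{N\lambda_l}{\lambda_1\cdots\lambda_{l-1}}+\frac{\sqrt N}{\lambda_1\cdots\lambda_{L-1}}\Bigr).
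\end{equation}
Put $\tau=N^{-2^{-L}}$ and choose $\lambda_l=\tau^{2^{l-1}}$ for $l<L$. Then $\lambda_1\cdots\lambda_{l-1}=\tau^{2^{l-1}-1}$ and $\tau^{2^{L-1}}=N^{-1/2}$. Every term in Eq.~\eqref{e:cost} equals $N\tau=N^{1-2^{-L}}$.

Finally apply $G$, then the encoding of $a_L$, then $G^\dagger$. The phase cancels. The amplitude of index $i$, with all other registers back at zero, is
\[
\frac{\langle\Phi,a_{L,i}\Phi\rangle}{\sqrt{m_L}}=\frac{r^L_i}{\rho\sqrt{m_L}}
\]
up to a negligible error, and $m_L=\Ot(1)$.\done

\section{Approximation of general activation functions}\label{s:app}

A single neuron can receive a value as large as a constant times $\sqrt N$, far outside the disc where the Taylor series of the hyperbolic tangent converges. The fractions in Eq.~\eqref{e:rat} cover this range with polylogarithmically many terms.

\begin{lemma}\label{l:app}
(a) Let $\sigma$ be regular, $R\ge2$ and $0<\eta<1/2$. There is a function
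\[
\tilde\sigma(z)=c_0+\sum_{p=1}^Pc_p\frac{z}{1-q_pz},\qquad P=O(\log^2(R/\eta)),
\]
which is real and within $\eta$ of $\sigma$ on $[-R,R]$. Moreover $\sum_p|c_p|\le C\log R$, $|q_p|\le C$, and $|1-q_pz|\ge1/C$ on $[-R,R]$, where $C$ depends only on $\sigma$.

(b) Let $\sigma$ be Lipschitz and $\eta>0$. There is a regular $\sigma_\eta$ with $|\sigma_\eta(z)-\sigma(z)|\le\eta(1+|z|)$ on $\R$.
\end{lemma}

\Proof (a) We may assume $a\le1$. Let $\Gamma$ be the boundary of the polygon
\[
|\mathrm{Re}\,w|\le2R,\qquad|\mathrm{Im}\,w|\le\tfrac a2(1+|\mathrm{Re}\,w|).
\]
For $w\in\Gamma$ and $z\in[-R,R]$ we have $|w|\ge1/C$ and $|1-z/w|\ge1/C$. The function $g(w)=(\sigma(w)-\sigma(0))/w$ is holomorphic and bounded on $\Omega_a$. Cauchy's formula gives
\[
\sigma(z)=\sigma(0)+\frac1{2\pi i}\oint_\Gamma\frac{g(w)}{w}\,\frac{z}{1-z/w}\,dw .
\]
Cut $\Gamma$ into $O(\log R)$ segments, each of length at most $c|w_0|$, where $w_0$ is its midpoint and $c$ is a small constant. On the disc $|w-w_0|\le2c|w_0|$, the integrand is holomorphic in $w$ and of size $O(R)$. Its Taylor series therefore converges geometrically on the segment. Gauss--Legendre quadrature with $O(\log(R/\eta))$ nodes per segment has total error at most $\eta$.

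The $q_p$ are the reciprocals of the nodes. On each segment the moduli of the quadrature weights add up to its length, so the segment contributes $O(1)$ to $\sum|c_p|$. Averaging the approximant with its complex conjugate makes it real.

(b) The function $u(t)=\sigma(\sinh t)/\cosh t$ is bounded and Lipschitz. Convolution with a narrow Gaussian gives an entire function $u_\eta$ that is within $\eta$ of $u$ on $\R$ and bounded on $|\mathrm{Im}\,t|\le\pi/2$. The principal branch of $\operatorname{arsinh}$ maps $\Omega_1$ holomorphically into this strip. Take $\sigma_\eta(z)=\sqrt{1+z^2}\,u_\eta(\operatorname{arsinh}z)$.\done

\section{Computation of the output}\label{s:out}

\begin{theorem}\label{t:up}
Fix $L$, $\Lambda$ and $\varepsilon>0$. The following hold for all $\Lambda$-bounded instances of width $N$ and depth $L$.

(a) If $\sigma$ is Lipschitz, task (S) is solved by a measurement-free circuit of cost $\Ot(N^{1-2^{-L}})$. If $\sigma$ is regular, this remains true for $\varepsilon=N^{-c}$ with any fixed $c$.

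(b) If $\sigma$ is regular, task (E) is solved at cost $\Ot(N^{1-2^{-L}})$, followed by one classical evaluation of $\sigma$.
\end{theorem}

\Proof Apply Lemma \ref{l:app} with $R=N$ to obtain $\tilde\sigma$ with $|\tilde\sigma(z)-\sigma(z)|\le\eta(1+|z|)$ on $[-N,N]$. For Lipschitz $\sigma$ we use both parts of the lemma and a constant $\eta$. For regular $\sigma$, part (a) allows any inverse polynomial $\eta$. In both cases $P=\Ot(1)$.

Mark by tildes the vectors of the network with activation $\tilde\sigma$. As long as $\|\tilde z^l\|\le N$,
\[
\|\tilde h^l-h^l\|\le\mathrm{Lip}(\sigma)\Lambda\|\tilde h^{l-1}-h^{l-1}\|+\eta(\sqrt N+\|\tilde z^l\|).
\]
By induction,
\begin{equation}\label{e:err}
\|\tilde z^l\|\le C\sqrt N\le N,\qquad\|\tilde h^l-h^l\|\le C\eta\sqrt N,
\end{equation}
with $C$ independent of $\eta\le1$.

Next we rewrite this network as a rational one, with neurons $(j,p)$ for $0\le p\le P$. For $p\ge1$, neuron $(j,p)$ has $\zeta=\tilde z^l_j$ and $q=q_p$. Neuron $(j,0)$ has $\zeta=1$ and $q=0$. Let $\vec c=(c_0,\dots,c_P)$, $\vec e=(0,1,\dots,1)$ and $\vec e_0=(1,0,\dots,0)$. Then $\tilde h^l=(I\otimes\vec c^{\,T})r^l$, and
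\[
M_1=W_1\otimes\vec e,\qquad M_l=W_l\otimes\vec e\,\vec c^{\,T}\quad(l\ge2),\qquad d_l=b_l\otimes\vec e+(1,\dots,1)\otimes\vec e_0 .
\]
Lemma \ref{l:app}, Eq.~\eqref{e:err} and (F1) show that this rational network is admissible.

(a) Choose $\eta$ so that $\|\tilde v-v\|\le\varepsilon\|v\|/4$. Apply Theorem \ref{t:rat} with $\rho=\kappa\sqrt N$, and multiply by $W_{L+1}\otimes\vec c^{\,T}$. This encodes $\tilde v$ with normalization $\Ot(\sqrt N)$. By the promise, the encoded block has norm at least $1/\Ot(1)$. Hence (F3) prepares the normalized state with $\Ot(1)$ uses of the circuit and its inverse.

(b) Choose $\eta=1/N$, so that $|\tilde z^L_j-z^L_j|=o(1)$. Suppose we know that $|\tilde z^L_j-t|\le\Delta$, starting from $t=0$ and $\Delta=C\sqrt N$. Replace the last layer by a single neuron with $q=0$ and $\zeta=(\tilde z^L_j-t)/\Delta$. The network stays admissible while $\Delta$ is bounded below by a constant.

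Theorem \ref{t:rat} with $\rho=1$ encodes the scalar $\zeta$ with normalization $\Ot(1)$. Thus $\Ot(1)$ Hadamard tests determine it within $1/2$, with failure probability at most $1/N$. This lets us update $t$ and halve $\Delta$. After $O(\log N)$ rounds, $\mathrm{Lip}(\sigma)\Delta\le\varepsilon/2$, and we output $\sigma(t)$.\done

\section{Optimality of the exponent}\label{s:low}

\begin{theorem}\label{t:low}
Let $\sigma$ be Lipschitz and not affine. There is $\varepsilon_0>0$ such that the following holds for every $L\ge1$ and $\delta>0$. For some $\Lambda$ and all large $N$, task (S) with $\varepsilon=1/2$ and task (E) with $\varepsilon=\varepsilon_0$ each require more than
\[
N^{1-2^{-L}-\delta}
\]
queries to $U_x$ on $\Lambda$-bounded instances of width $N$ and depth $L$. For each task, the weights and biases can be fixed and known to the algorithm.
\end{theorem}

We hide a secret vector under several random stages. A network can undo one stage per layer, while a quantum algorithm with few queries learns almost nothing about the secret.

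Throughout this section, fix an integer $k\ge2$ such that $\beta=2-2^{-k}$ satisfies $\beta^{-L}<2^{-L}+\delta/2$. The construction has dimension $n\le N$, which will be a constant fraction of $N$.

\subsection{Construction of the hard inputs}

We need an orthogonal $n\times n$ matrix $O$ such that, with $\gamma=C\log n\ge1$,
\begin{equation}\label{e:rip}
\|1_S\,O\,1_{S'}\|^2\le\gamma m/n\qquad\text{whenever }|S|,|S'|\le m .
\end{equation}
Here $1_S$ is the projector onto the coordinates in $S$. A Haar-random matrix has this property with positive probability. Indeed, for fixed unit vectors, $\Pr(|\langle u,Ow\rangle|>t)\le2e^{-nt^2/2}$. The norm of an $m\times m$ matrix is at most twice the maximum of its bilinear form over two $1/4$-nets with at most $9^m$ points each. The failure probability is therefore at most $\sum_{m\ge1}2(9n)^{2m}e^{-\gamma m/8}$, which is less than $1$ for large $C$.

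On $\mathbb C^{k+1}$, with basis states that we call \emph{levels}, define
\[
J=\sum_{t=1}^k\bigl(\ketbra{t}{t-1}+\ketbra{t-1}{t}\bigr),\qquad B=\ketbra k .
\]
For real $y$, let $\mu_y$ be the law of the outcome when $J+yB$ is measured in the state $\ket0$. These laws have two useful properties.

First, the moments $\mel{0}{(J+yB)^m}{0}$ do not depend on $y$ for $m\le2k$. The first four are $0,1,0,2$.

Second, one sample determines $y$. Let $p_0=1$, $p_1=u$ and $p_{t+1}=up_t-p_{t-1}$. An eigenvector with eigenvalue $u$ is proportional to $(p_0(u),\dots,p_k(u))$, and the last row of the eigenvalue equation reads $yp_k(u)=p_{k+1}(u)$. Consecutive polynomials have no common zero, so
\begin{equation}\label{e:dec}
y=p_{k+1}(u)/p_k(u)\qquad\text{on the support of }\mu_y .
\end{equation}

Given a number of stages $D\le L$ and a secret $s\in\R^n$ with $\|s\|\le\sqrt n$, set $y^D=s$. For $l=D,\dots,1$, draw
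\begin{equation}\label{e:gen}
u^l_i\sim\mu_{y^l_i}\ \text{ independently for }i=1,\dots,n,\qquad y^{l-1}=Ou^l .
\end{equation}
Let $\mathcal D_s$ be the law of $x=y^0$.

\begin{lemma}\label{l:dec}
For every $\eta>0$ there are functions $f_1,\dots,f_D$, each a finite linear combination of functions $\sigma(au+d)$ and independent of $n$, with the following property. Let the secret be random with $\mathbb E s_i^4\le3$ for all $i$. Then
\[
\tilde y^0=x,\qquad\tilde y^l=f_l(O^T\tilde y^{l-1})
\]
satisfy $\mathbb E\|\tilde y^D-s\|^2\le\eta^2n$.
\end{lemma}

\Proof Conditionally on $y^l$, each entry of $y^{l-1}$ is a combination, with a unit coefficient vector, of independent variables with moments $0,1,0,2$. Hence $\mathbb E(y^l_i)^4\le3$ for all $l$ and $i$.

The ratio in Eq.~\eqref{e:dec} is continuous and bounded by $R$ on the closed set $\{|p_{k+1}|\le R|p_k|\}$. Extend it to a continuous function $F_R:\R\to[-R,R]$. Writing $u=u^l_i$ and $y=y^l_i$, we have
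\[
\mathbb E(F_R(u)-y)^2\le4\,\mathbb E\bigl[y^2\mathbf 1_{|y|>R}\bigr]\le12/R^2 .
\]

We claim that the functions $\sigma(au+d)/(1+u^2)$ span a dense subspace of $C_0(\R)$. Otherwise, by the Hahn--Banach theorem, some non-zero finite signed measure would annihilate all $\sigma(au+d)$. Since $\sigma$ is Lipschitz and not affine, $\chi=\sigma(\cdot+t)-\sigma$ is bounded and non-constant for some $t$. The measure would also annihilate all $\chi(au+d)$. Hornik \cite[Theorem 5]{hornik} proved that no non-zero finite signed measure does so for a bounded non-constant $\chi$. This proves the claim.

For any $\eta'>0$ there is thus a finite combination $f$ with $|f(u)-F_R(u)|\le\eta'(1+u^2)$ on $\R$. Since $\mathbb E(1+u^2)^2=5$, we can make $\mathbb E(f(u)-y)^2$ as small as we wish, uniformly in $n$, $l$ and $i$.

If $f_l$ achieves mean square error at most $\eta_l^2$, then $e_l=(\mathbb E\|\tilde y^l-y^l\|^2/n)^{1/2}$ obeys
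\[
e_0=0,\qquad e_l\le\mathrm{Lip}(f_l)\,e_{l-1}+\eta_l .
\]
Choose $f_D,f_{D-1},\dots,f_1$ in this order, with $\eta_l\prod_{l'>l}\mathrm{Lip}(f_{l'})\le\eta/D$.\done

Write $f_l(u)=\sum_{p=1}^Pc_{l,p}\sigma(a_{l,p}u+d_{l,p})$ with a common constant $P\ge1$, and put $n=\lfloor N/P\rfloor$. The decoder is a network with neurons $(i,p)$, biases $d_{l,p}$ and weights
\[
W_1=O^T\otimes\vec a_1,\qquad W_l=O^T\otimes\vec a_l\vec c_{l-1}^{\,T}\quad(l\ge2).
\]
It satisfies $\tilde y^l=(I\otimes\vec c_l^{\,T})h^l$. Its weight norms and bias entries are bounded independently of $N$.

\subsection{Purification of the input}

Give each site $(l,i)$, with $l\le D$ and $i\le n$, a copy of $\mathbb C^{k+1}$ in the state $\ket0$. Let
\[
J_l=\sum_i\ket i\otimes J_{l,i},\qquad Q_l=\sum_i\ketbra i\otimes B_{l,i},
\]
where the subscripts indicate the site acted on. Define columns of operators by
\[
\hat y^D=s,\qquad\hat u^l=J_l+Q_l\hat y^l,\qquad\hat y^{l-1}=O\hat u^l,\qquad\hat x_s=\hat y^0 .
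\]
The entries of $\hat y^l$ act only on the stages above $l$. By downward induction they are Hermitian and commute with one another. On their joint eigenspace with eigenvalue $y$, the entries of $\hat u^l$ are the operators $J+y_iB$ on separate sites. Measuring $\hat x_s$ in the initial state therefore reproduces Eq.~\eqref{e:gen}, and the outcome has law $\mathcal D_s$.

Unrolling the recursion gives
\begin{equation}\label{e:xhat}
\hat x_s=\sum_{l=1}^DG_lJ_l+G_{D+1}O^Ts,\qquad G_1=O,\quad G_{l+1}=G_lQ_lO .
\end{equation}
In particular $\|\hat x_s\|\le(2L+1)\sqrt n$, and the same bound holds for every sampled input.

For $1\le t\le k$, let $\nu_{l,t}$ count the sites of stage $l$ whose level is at least $t$. Split $J_l=\sum_t(R^+_{l,t}+R^-_{l,t})$, where
\[
R^+_{l,t}=\sum_i\ket i\otimes(\ketbra{t}{t-1})_{l,i},\qquad R^-_{l,t}=\sum_i\ket i\otimes(\ketbra{t-1}{t})_{l,i}.
\]
The only terms of Eq.~\eqref{e:xhat} that change $\nu_{l,t}$ are $G_lR^\pm_{l,t}$, and they change it by $\pm1$.

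We will show that the counts stay below thresholds $m_{l,t}$, defined by
\begin{equation}
\tau_l=n^{-\beta^{\,l-1-L}}\quad(1\le l\le L+1),\qquad m_{l,t}=n\,\tau_l^{\,2-2^{1-t}}\quad(l\le L,\ 0\le t\le k).
\end{equation}
These numbers satisfy $m_{l,0}=n$, $\tau_{L+1}=1/n$ and
\begin{equation}\label{e:rec}
\tau_l\sqrt{m_{l,t-1}/n}=m_{l,t}/n,\qquad\tau_l\sqrt{m_{l,k}/n}=\tau_{l+1}.
\end{equation}
They are ordered as
\[
m_{1,1}\ge\dots\ge m_{1,k}\ge m_{2,1}\ge\dots\ge m_{L,k}=n^{2^{-k}/\beta}=:m_* .
\]
Call a configuration of levels \emph{sparse} if $\nu_{l,t}\le m_{l,t}$ for all $l\le D$ and $t\ge1$. Let $\Pi$ project onto the sparse configurations, and put $g_l=\gamma^{l-1}(\tau_l/\tau_1)^2$.

Once the levels of the stages below $l$ are fixed, $G_l$ is an ordinary real matrix. If these levels obey the thresholds and $l\le\min(D+1,L)$, then
\begin{equation}\label{e:G}
\|G_l1_S\|^2\le\prod_{l'<l}\frac{\gamma m_{l',k}}{n}=g_l\qquad\text{for }|S|\le m_{l,1}.
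\end{equation}
To see this, write $G_l1_S=O(Q_1OQ_2)(Q_2OQ_3)\cdots(Q_{l-1}O1_S)$ and apply Eq.~\eqref{e:rip} to each bracket. The case $l=1$ is trivial. The next lemma uses this estimate to bound the rate at which the counts can grow.

\begin{lemma}\label{l:rate}
For $1\le l\le D$ and $1\le t\le k$, we have $\|G_lR^\pm_{l,t}\Pi\|^2\le2g_lm_{l,t-1}$. Consequently
\[
n^{-1/2}\|G_lR^\pm_{l,t}\Pi\|=\Ot\bigl(m_{l,t}/(n\tau_1)\bigr).
\]
\end{lemma}

\Proof The levels of all stages other than $l$ are conserved, so we may fix them.

Let $t\ge2$. The set $S$ of sites of stage $l$ at level $t-1$ or $t$ is also conserved, and $|S|\le m_{l,t-1}\le m_{l,1}$. For fixed $S$ we have $R^\pm_{l,t}=1_SR^\pm_{l,t}$ and $\|R^\pm_{l,t}\|^2\le|S|$. The bound follows from Eq.~\eqref{e:G}.

Let $t=1$. If $l=1$, the bound $\|R^\pm_{1,1}\|^2\le n$ suffices. For $l\ge2$, put $A=G_l^TG_l$. By Eq.~\eqref{e:G},
\[
\|A\|=\|G_{l-1}Q_{l-1}\|^2\le g_{l-1}.
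\]
The rank of $A$ is at most $m_{l-1,k}$, so $\tr A\le g_{l-1}m_{l-1,k}$. The operator $(R^-_{l,1})^\dagger R^-_{l,1}$ counts the sites at level $1$, which gives
\[
\|G_lR^-_{l,1}\Pi\|^2\le g_{l-1}m_{l,1}\le g_{l-1}m_{l-1,k}.
\]
Operators on different sites commute and $A$ is symmetric. Therefore
\[
(R^+_{l,1})^\dagger AR^+_{l,1}-(R^-_{l,1})^\dagger AR^-_{l,1}=\sum_iA_{ii}\bigl(\ketbra0-\ketbra1\bigr)_{l,i}\le\tr A .
\]
Both squared norms are thus at most $2g_{l-1}m_{l-1,k}\le2g_ln$. The last assertion of the lemma follows from Eq.~\eqref{e:rec}.\done

\subsection{Indistinguishability of the secrets}

Assume $\Lambda\ge40L$, and pad inputs with zeros. We give the algorithm the unitary
\begin{equation}\label{e:U}
U_x=H_x+\sqrt{1+H_x^2},\qquad H_x=\frac{x\bra0-\ket0x^\dagger}{\Lambda\sqrt N},
\end{equation}
where $x$ stands for $\sum_{i\ge1}x_i\ket i$. This is a rotation in the plane of $\ket0$ and $x$, and it satisfies Eq.~\eqref{e:oracle}.

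Both $U_x$ and $U_x^\dagger$ have the form $\varphi(H_x)$, where $\varphi(w)=\pm w+\sqrt{1+w^2}$ has Taylor coefficients of modulus at most $1$. For any two operators of norm at most $1/2$, it follows that
\begin{equation}\label{e:lip}
\|\varphi(H)-\varphi(H')\|\le\sum_{m\ge1}m2^{1-m}\|H-H'\|=4\|H-H'\| .
\end{equation}

The next lemma includes a scale factor $\theta$ for use in Section \ref{s:dis}. Theorem \ref{t:low} needs only $\theta=1$.

\begin{lemma}\label{l:hide}
Let $n^{-1/2}\le\theta\le1$. Suppose that an algorithm makes $T\le\theta^{-1}n^{1-\delta/4}\tau_1$ queries to $U_{\theta x}$, and let $\varrho_s$ be its output state averaged over $x\sim\mathcal D_s$. Then $\|\varrho_s-\varrho_{s'}\|_1=o(1)$, uniformly, in each of the following cases:

(i) $D=L$, $s\in\{\pm1\}^n$ and $s'=0$;

(ii) $D=L-1$, $s=O\xi$ and $s'=O\xi'$, where $\xi,\xi'\in\{\pm1\}^n$ differ in one coordinate.
\end{lemma}

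\Proof Defer all measurements, and let $H$ be obtained by substituting $\theta\hat x_s$ for $x$ in Eq.~\eqref{e:U}. The entries of $\hat x_s$ commute and have joint law $\mathcal D_s$. Running the algorithm with the queries $\varphi(H)$ therefore yields a purification of $\varrho_s$.

We compare this run with a \emph{truncated run}, which uses $\tilde H=\Pi H\Pi$. Both $H$ and $\tilde H$ are anti-Hermitian with norm at most $1/4$, so $\varphi(\tilde H)$ is unitary too.

We first bound the counts in the truncated run, using exponential weights as in Ref.~\cite{combes}. Fix $\nu=\nu_{l,t}$, and write $\tilde H=H_0+H_++H_-$ according to the change in $\nu$. Here $H_-=-H_+^\dagger$ and
\[
H_+=\frac{\theta}{\Lambda\sqrt N}\,\Pi\Bigl(G_lR^+_{l,t}\bra0-\ket0(G_lR^-_{l,t})^\dagger\Bigr)\Pi .
\]
We have $\|H_+\|\le2/\Lambda$, and Lemma \ref{l:rate} gives $T\|H_+\|=o(m_{l,t})$. Moreover,
\[
\|e^\nu\tilde He^{-\nu}-\tilde H\|=\|(e-1)H_++(e^{-1}-1)H_-\|\le3\|H_+\|\le\tfrac14 .
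\]
By Eq.~\eqref{e:lip}, $\|e^\nu\varphi(\tilde H)e^{-\nu}\|\le1+12\|H_+\|$. The same bound holds for controlled queries. All other gates commute with $\nu$, and $\nu=0$ initially. Every state $\tilde\Psi$ of the truncated run therefore satisfies
\[
\|e^\nu\tilde\Psi\|\le e^{12T\|H_+\|}\le e^{m_{l,t}/4}.
\]
Its component with $\nu>m_{l,t}/2$ has norm at most $e^{-m_*/4}$.

Next we compare the two runs. If a vector has $\nu_{l,t}\le m_{l,t}/2$ for all $l$ and $t$, then $H^m$ and $\tilde H^m$ agree on it for $m\le m_*/2$. Expanding $\varphi$ in its power series gives
\[
\|(\varphi(H)-\varphi(\tilde H))\tilde\Psi\|=O\bigl(e^{-m_*/4}+4^{-m_*/2}\bigr).
\]
Summing over the $T$ queries, the final states of the exact and truncated runs differ by $o(1)$.

It remains to compare the truncated runs for $s$ and $s'$. The projector $\Pi$ does not depend on the secret. By Eq.~\eqref{e:lip} and a hybrid argument \cite{bbbv}, their final states differ by at most
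\begin{equation}\label{e:hyb}
4T\theta\,n^{-1/2}\|(\hat x_s-\hat x_{s'})\Pi\| .
\end{equation}
In case (i), $\hat x_s-\hat x_{s'}=G_LQ_Ls$. By Eqs.~\eqref{e:G} and \eqref{e:rec},
\[
n^{-1/2}\|G_LQ_Ls\,\Pi\|\le\sqrt{g_Lm_{L,k}/n}=\Ot(\tau_{L+1}/\tau_1)=\Ot\bigl(1/(n\tau_1)\bigr).
\]
In case (ii), $\hat x_s-\hat x_{s'}=\pm2G_L\ket j$ for some $j$. Use Eq.~\eqref{e:G} with $S=\{j\}$, together with $\tau_L=n^{-1/\beta}\le n^{-1/2}$, to get
\[
n^{-1/2}\|2G_L\ket j\Pi\|\le2\sqrt{g_L/n}=\Ot\bigl(1/(n\tau_1)\bigr).
\]
In both cases the quantity \eqref{e:hyb} is $\Ot(n^{-\delta/4})=o(1)$.\done

\noindent\textbf{Proof of Theorem \ref{t:low}:} Since $n=\Theta(N)$ and $\tau_1=n^{-\beta^{-L}}$, our choice of $k$ gives $N^{1-2^{-L}-\delta}\le n^{1-\delta/4}\tau_1$ for large $N$. Lemma \ref{l:hide} thus applies to any algorithm with at most this many queries. Let $\xi$ be uniform in $\{\pm1\}^n$. Both $s=\xi$ and $s=O\xi$ satisfy the moment condition of Lemma \ref{l:dec}. In each case we choose $\Lambda$ large enough after fixing the decoder.

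For task (S), take $D=L$ and $s=\xi$. Use the decoder with $\eta=1/100$ and read-out $v=\tilde y^L$. With probability at least $0.99$, $\|v-\xi\|\le\sqrt n/10$. On this event the promise holds, and $v/\|v\|$ has squared overlap at least $0.99$ with $\ket\xi=\sum_i\xi_i\ket i/\sqrt n$. A correct algorithm would therefore give
\[
\mathbb E_\xi\mel{\xi}{\varrho_\xi}{\xi}\ge0.99\,(0.99-0.5)>0.48 .
\]
However, $\mathbb E_\xi\mel{\xi}{\varrho_0}{\xi}\le1/n$, because $\varrho_0$ does not depend on $\xi$. This contradicts Lemma \ref{l:hide}(i).

For task (E), choose $t_0,t_1$ with
\[
5\varepsilon_0:=|\sigma(t_0+t_1)-\sigma(t_0-t_1)|>0 .
\]
Take $D=L-1$ and $s=O\xi$. Use the decoder for the first $L-1$ layers, put $w=O^T\tilde y^{L-1}$, and let $z^L_i=t_0+t_1w_i$. Some fixed $j$ has $\mathbb E(w_j-\xi_j)^2\le\eta^2$. For small $\eta$, we then have $|h^L_j-\sigma(t_0+t_1\xi_j)|\le\varepsilon_0$ with probability at least $0.9$. A correct algorithm would identify $\xi_j$ with probability at least $0.6$. By Lemma \ref{l:hide}(ii), applied for each value of the other coordinates, this probability is at most $1/2+o(1)$.\done

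For either task, define its \emph{query exponent} as the infimum of the numbers $\omega$ such that $O(N^\omega)$ queries suffice for every fixed $\Lambda$ and $\varepsilon$. Theorems \ref{t:up} and \ref{t:low} determine it.

\begin{corollary}
At depth $L$, the query exponent of task (S) equals $1-2^{-L}$ for every Lipschitz activation function that is not affine. The query exponent of task (E) equals $1-2^{-L}$ for every regular activation function that is not affine.
\end{corollary}

\section{Discussion}\label{s:dis}

\subsection{The role of analyticity}

Analytic activation functions are assumed in Ref.~\cite{mdp} because that circuit evaluates a power series. For preparing the output state, the assumption makes no difference to the exponent. For estimating one neuron it does, so Theorem \ref{t:up}(b) cannot be extended to all Lipschitz functions.

\begin{corollary}
Let $\sigma(z)=\max(z,0)$ and $L=2$. For every $\delta>0$ there is $\Lambda$ such that task (E) with $\varepsilon=1/3$ requires more than $N^{1-\delta}$ queries for large $N$.
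\end{corollary}

\Proof Use the construction of Section \ref{s:low} for depth one, with $D=1$ and $\theta=n^{-1/2}$. The secret is either $(1,\dots,1)$ or $0$, and the input is $\theta x$. Take the decoder $f_1$ for $\eta=1/100$ and multiply its biases by $\theta$. By homogeneity of ReLU, its neurons now output $\theta$ times their former values.

An output neuron with weights $c_{1,p}/\sqrt n$, a vector of bounded norm, receives $n^{-1}\sum_if_1(u^1_i)$. With probability at least $0.99$, its value is within $1/10$ of $1$ or of $0$, according to the secret. A correct algorithm therefore identifies the secret with probability at least $0.66$. Lemma \ref{l:hide}(i) excludes this for $T\le n^{3/2-1/\beta-\delta/4}$, and this bound exceeds $N^{1-\delta}$ for large $N$.\done

With a regular activation function, the same architecture costs $\Ot(N^{3/4})$. For comparison, a classical algorithm that reads entries of $x\in\{\pm1\}^N$ needs $\Omega(N)$ of them just to estimate $\sum_ix_i/\sqrt N$ to constant accuracy.

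\subsection{Resources and scope}

The algorithm pays for its speed with memory. Its largest coherent state is that of the first layer, with $\Ot(N^{1-2^{1-L}})$ particles. The trees of Lemma \ref{l:enc} occupy $\Ot(N)$ qubits as described, but only $\Ot(N^{1-2^{1-L}})$ of them are non-zero on any basis state of $\V$. This is the sparse setting addressed by the memory compression of Ref.~\cite{blps}. Choosing $\lambda_l=N^{-1/2}$ instead leaves polylogarithmically many particles, and Eq.~\eqref{e:cost} returns the cost $\Ot(N^{L/2})$ of nested circuits. We have not determined the optimal trade-off between memory and queries.

The results concern fixed depth, and the power of $\log N$ in Theorem \ref{t:up} grows with $L$. Each query counts as one step, so the cost of implementing the input and weight unitaries must be added in an application. The query bounds do not rely on random-access gates, but the gate bound does. Theorem \ref{t:low} is a worst-case statement about black-box access to $U_x$, and its constant $\Lambda$ depends on $\delta$. Structured inputs or weights may be easier.

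\section{Conclusions}\label{s:con}

A network with $L$ non-linear layers of width $N$ can be evaluated on an amplitude-encoded input, without measurements, at cost $\Ot(N^{1-2^{-L}})$. The exponent is optimal for every Lipschitz activation function that is not affine. Delaying measurement to the end of a multi-layer network, the goal set in Ref.~\cite{mdp}, therefore gives a polynomial saving over tomography at every fixed depth. The saving is attained by preparing all layers as one joint state, and its exponent is halved by each additional layer.

\begin{thebibliography}{99}

\bibitem{hornik} K. Hornik, Approximation capabilities of multilayer feedforward networks, Neural Networks \textbf{4}, 251 (1991).

\bibitem{tacchino} F. Tacchino, C. Macchiavello, D. Gerace and D. Bajoni, An artificial neuron implemented on an actual quantum processor, npj Quantum Inf. \textbf{5}, 26 (2019).

\bibitem{mdp} M. Maronese, C. Destri and E. Prati, Quantum activation functions for quantum neural networks, arXiv:2201.03700.

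\bibitem{glorot} X. Glorot and Y. Bengio, Understanding the difficulty of training deep feedforward neural networks, AISTATS (2010).

\bibitem{rattew25} A. G. Rattew, P.-W. Huang, N. Guo, L. Pira and P. Rebentrost, Accelerating inference for multilayer neural networks with quantum computers, arXiv:2510.07195.

\bibitem{guo} N. Guo, K. Mitarai and K. Fujii, Nonlinear transformation of complex amplitudes via quantum singular value transformation, arXiv:2107.10764.

\bibitem{rattew23} A. G. Rattew and P. Rebentrost, Non-linear transformations of quantum amplitudes: exponential improvement, generalization, and applications, arXiv:2309.09839.

\bibitem{allcock} J. Allcock, C.-Y. Hsieh, I. Kerenidis and S. Zhang, Quantum algorithms for feedforward neural networks, ACM Trans. Quantum Comput. \textbf{1}, 6 (2020).

\bibitem{kerenidis} I. Kerenidis, J. Landman and A. Prakash, Quantum algorithms for deep convolutional neural networks, ICLR (2020).

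\bibitem{tomography} J. van Apeldoorn, A. Cornelissen, A. Gily\'en and G. Nannicini, Quantum tomography using state-preparation unitaries, arXiv:2207.08800.

\bibitem{review} Y. Ji et al., Quantum deep learning: a comprehensive review, arXiv:2603.06644.

\bibitem{kowalski} K. Kowalski and W.-H. Steeb, \emph{Nonlinear Dynamical Systems and Carleman Linearization} (World Scientific, 1991).

\bibitem{somma} R. D. Somma and S. Boixo, Spectral gap amplification, SIAM J. Comput. \textbf{42}, 593 (2013).

\bibitem{aharonov} D. Aharonov and A. Ta-Shma, Adiabatic quantum state generation and statistical zero knowledge, STOC (2003).

\bibitem{wocjan} P. Wocjan and A. Abeyesinghe, Speedup via quantum sampling, Phys. Rev. A \textbf{78}, 042336 (2008).

\bibitem{bht} G. Brassard, P. H{\o}yer and A. Tapp, Quantum cryptanalysis of hash and claw-free functions, LATIN (1998).

\bibitem{dks} I. Diakonikolas, D. M. Kane and A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, FOCS (2017).

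\bibitem{kayal} C. Kayal, F. Magniez, S. Sen and D. Szab\'o, Quantum query lower bounds from classical moment matching, arXiv:2611.05117.

\bibitem{zhandry} M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, CRYPTO (2019).

\bibitem{liu} Q. Liu and M. Zhandry, On finding quantum multi-collisions, EUROCRYPT (2019).

\bibitem{blps} H. Buhrman, B. Loff, S. Patro and F. Speelman, Memory compression with quantum random-access gates, arXiv:2203.05599.

\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe, Quantum singular value transformation and beyond, STOC (2019).

\bibitem{ylc} T. J. Yoder, G. H. Low and I. L. Chuang, Fixed-point quantum search with an optimal number of queries, Phys. Rev. Lett. \textbf{113}, 210501 (2014).

\bibitem{combes} J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, Commun. Math. Phys. \textbf{34}, 251 (1973).

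\bibitem{bbbv} C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. \textbf{26}, 1510 (1997).

\end{thebibliography}

\end{document}
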